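# A Sharp Momentum Threshold for Last-Iterate Convergence of Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum CFR⁺ (MoCFR⁺; Fang et al. 2025) pulls each regret vector toward an attachment point that is refreshed every $k$ iterations. Its current strategy converges very quickly in experiments, but no convergence guarantee was known. We identify an explicit threshold function $\sigma(\beta,k)$ of the momentum coefficient and the restarting interval. If $\sigma<0$ and the regret vectors are kept above a fixed norm, the current strategy converges to a Nash equilibrium in every two-player zero-sum extensive-form game with perfect recall. With alternating updates the rate is $O(t^{-1/6})$, with no assumption on the equilibria. It is linear in matrix games and whenever the equilibrium is unique. If $\sigma>0$, simultaneous updates fail already in Matching Pennies. At the threshold point $k=1$, $\beta=-1/4$, the unmodified alternating algorithm has bounded regret and converges in every matrix game, without a step size or a prediction.

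## 1 Introduction

Large imperfect-information games are usually solved by Counterfactual Regret Minimization (CFR; Zinkevich et al. 2007), with Regret Matching⁺ (RM⁺; Tammelin 2014) at each decision point. The classical guarantee concerns the average strategy and has order $T^{-1/2}$. The current strategy need not converge (Cai et al. 2023).

Fang et al. (2025) added negative momentum to the regret update, obtaining MoRM⁺ and MoCFR⁺. They report that the current strategies of these algorithms beat CFR⁺ by many orders of magnitude. Their theorems, however, concern an entropy-regularized method and do not apply to either algorithm. Two questions remain:

- For which momentum coefficients and restarting intervals does the current strategy converge?
- Does convergence hold on a game tree, where equilibria are not unique and leave decision points unreached?

Our contributions are the following.

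- We compute a threshold function $\sigma(\beta,k)$. For $\sigma<0$, MoCFR⁺ with a floor on the regret norms has bounded regret and last-iterate convergence in every zero-sum extensive-form game, with a polynomial rate under alternation (Theorem 1). To our knowledge, this is the first last-iterate rate for a regret-matching form of CFR that holds in all such games with fixed parameters.
- We show that the threshold is sharp for simultaneous updates (Theorem 2).
- We prove that unmodified alternating MoRM⁺ with $k=1$ and $\beta=-1/4$ converges in every matrix game from zero initial regrets (Theorem 3).

## 2 Related Work

**Negative momentum.** Gidel et al. (2019) introduced negative momentum for unconstrained games. Shugart, Wang, and Altschuler (2026) proved global convergence for smooth convex-concave objectives. These results concern gradient methods.

**Predictive updates in matrix games.** Farina et al. (2023) stabilize predictive RM⁺ by keeping the regrets away from the origin, and Cai et al. (2023) prove last-iterate convergence for such variants. Zhang, Anagnostides, and Sandholm (2025) remove the step size by a norm-preserving shift of the regret vector. Our floor combines these two devices. Sullins and Kash (2026) and Nguyen et al. (2026) prove convergence of single-call predictive variants, and Li and Huang (2026a,b) give conditional linear rates. All these algorithms use a prediction. The monotone quantity in our proof of Theorem 3 is analogous to the corrected squared norm of Nguyen et al. The argument in which the regret norm bounds itself follows Zhang et al.

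**Extensive-form games.** The closest result is that of Zhang et al. (2025). They obtain constant regret and a $T^{-1/2}$ best-iterate rate for a predictive CFR, assuming a fully mixed equilibrium. That assumption excludes poker and any game with a strictly dominated action. Theorem 1 drops it and bounds the last iterate, at the price of a step-size parameter. Meng et al. (2023) obtain last-iterate convergence by solving a sequence of regularized games. Faster last-iterate rates are known for methods that do not use regret matching (Wei et al. 2021; Lee, Kroer, and Luo 2021; Liu et al. 2023). We borrow the use of an error bound from that literature, and the improvement term of alternating updates from Burch, Moravčík, and Schmid (2019).

## 3 Preliminaries

### 3.1 Problem Formulation

We consider $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}x^\top Gy$ in sequence form, with perfect recall and payoffs in $[-1,1]$. Write $z=(x,y)$, let $\mathcal Z^*$ be the set of equilibria, and put
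$$\operatorname{gap}(z)=\max_{y'}x^\top Gy'-\min_{x'}x'^\top Gy.$$
Unmarked norms are Euclidean.

Let $J=J_x\cup J_y$ be the set of decision points. At $j\in J$, the local strategy is $\pi_j$, and $z[p_j]$ is the probability that its owner plays to $j$. Thus $z[j]=z[p_j]\pi_j$. A matrix game has one decision point per player.

Given a player's sequence-form loss $l$, the counterfactual losses and regrets are
$$\ell_j(a)=l[j,a]+\sum_{i\text{ child of }(j,a)}\langle \ell_i,\pi_i\rangle,\qquad r_j=\langle \ell_j,\pi_j\rangle\mathbf 1-\ell_j .$$
They satisfy $\|\ell_j\|_\infty\le1$. For every $x'$ with local strategies $\pi'_j$, the regret decomposition (Zinkevich et al. 2007; Farina, Kroer, and Sandholm 2019) states that
$$\langle l,x-x'\rangle=\sum_{j\in J_x}x'[p_j]\langle r_j,\pi'_j\rangle. \tag{1}$$
The same holds for $y$.

We use two facts from linear programming.

- There is a game-dependent constant $C$ with $\operatorname{dist}(z,\mathcal Z^*)\le C\operatorname{gap}(z)$ for all $z$ (Hoffman 1952).
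- Some equilibrium $z^\circ$ is *strictly complementary*: every sequence used by a best response to $z^\circ$ has positive weight in $z^\circ$ (Goldman and Tucker 1956).

### 3.2 Regret Matching with Negative Momentum

Fix $\beta\in(-1,0)$ and an integer $k\ge1$. Put $b=-\beta$ and $q=1-b$. At each decision point we run
$$R_{t+1}=\big[qR_t+bR_{\alpha(t)}+r_t+\nu_t\mathbf 1\big]^+,\qquad \pi_{t+1}=\frac{R_{t+1}}{\|R_{t+1}\|_1}, \tag{2}$$
where $\alpha(t)=k\lfloor (t-1)/k\rfloor-1$. For $t\le0$ we set $R_t=R_0$, a nonnegative multiple of $\pi_0$. If $R_{t+1}=0$, the strategy is left unchanged.

The *unmodified* algorithm has $\nu_t=0$. It is Algorithm 2 of Fang et al. with the indexing printed there, so the lag $t-\alpha(t)$ runs through $2,\dots,k+1$.

The algorithm *with floor $\Lambda$* starts from $\|R_0\|=\Lambda$ and takes the least $\nu_t\ge0$ for which $\|R_{t+1}\|\ge\Lambda$. The floor caps the implicit step size $1/\|R_t\|$.

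At iteration $t$, the players' losses are $Gy_t$ and $-G^\top x_{t+\chi}$. Here $\chi=0$ for simultaneous updates and $\chi=1$ for alternating updates.

## 4 Methods

### 4.1 The Momentum Threshold

Define the $k$-periodic sequences
$$w_t=q^{(-t-2)\bmod k},\qquad v_t=q^{(t-1)\bmod k},\qquad m_t=\sum_{s=\alpha(t)}^{t-1}v_s,$$
and put
$$\boxed{\ \sigma(\beta,k)=\sum_{t=1}^k w_t\,(v_t^2-b\,m_t^2).\ }$$
For $k=1$ we have $\sigma=1-4b$. If $k\to\infty$ and $bk^2\to\theta$, then $\sigma/k\to1-\theta/3$. For long intervals the threshold is therefore $|\beta|k^2\approx3$.

The interpretation is geometric. An RM⁺ step is orthogonal to $R_t$, so it increases $\|R_t\|^2$. Momentum cuts a chord toward an earlier point, which decreases it. Under slowly varying losses the step is proportional to $v_t$ and the chord to $m_t$. The number $\sigma$ measures the net effect over one period.

### 4.2 Convergence in Extensive-Form Games

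**Theorem 1.** *Let $\sigma(\beta,k)<0$. For every game there is $\Lambda_0$ such that MoCFR⁺ with any floor $\Lambda\ge\Lambda_0$ satisfies the following, from any initial strategy and under either update schedule.*

*(a) Each player's $w$-weighted regret is at most $C\Lambda$. The $w$-weighted average of $(x_{t+\chi},y_t)$ over $T$ iterations has gap at most $C\Lambda/T$. The constant $C$ depends only on $\beta$, $k$ and the tree.*

*(b) The current strategy $z_t$ converges to a Nash equilibrium $z_\infty$. Under alternation, $\|z_t-z_\infty\|=O(t^{-1/6})$.*

*(c) Convergence is linear if $z_\infty[p_j]>0$ for all $j$, or if $z_\infty$ is strictly complementary. In particular, it is linear in every matrix game and in every game with a unique sequence-form equilibrium.*

*Under alternation, $\Lambda_0$ depends only on $\beta$, $k$ and the tree. Parts (b) and (c) also hold for every run of the unmodified algorithm whose regret norms are eventually all at least $\Lambda_0$.*

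The rate constants in (b) and (c) may depend on the game and the run.

**Theorem 2.** *Let $\sigma(\beta,k)>0$. For every sufficiently large floor and every non-equilibrium initial strategy, simultaneous MoRM⁺ does not converge to the equilibrium of Matching Pennies.*

The main obstacle in Theorem 1 is the behavior at unreached decision points. Their movement receives no weight in (1), yet it changes the losses of their ancestors. Lemma 5 handles this by bounding the *fourth* power of local movement by the *square* of the loss variation, with no reach weights. This is enough because a local update changes the value of a subtree only to second order. Lemma 6 then shows that $\sigma<0$ gives a regret bound of the RVU type (Syrgkanis et al. 2015), although no prediction is made.

### 4.3 The Unmodified Algorithm at the Threshold

For $k=1$ and $\beta=-1/4$, the update is
$$R_{t+1}=\big[\tfrac34R_t+\tfrac14R_{t-2}+r_t\big]^+ .$$

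**Theorem 3.** *In every matrix game, this unmodified algorithm with alternating updates has bounded regret, satisfies $\sum_t\operatorname{gap}(z_t)^2<\infty$, and converges to a Nash equilibrium. This holds for every initialization, including $R_0=0$. If both initial regret norms exceed a constant depending only on the dimensions, convergence is linear.*

All proofs are in the Appendix.

## 5 The Reported Experiments

We ran no new experiments. Fang et al. list ten tuned pairs $(\beta,k)$ for MoRM⁺ and MoCFR⁺, and all ten satisfy $\sigma<0$. The closest to the threshold is $(-0.02,10)$, used for Goofspiel-4, where $\sigma\approx-0.07$. The other nine have $|\beta|k^2>3.6$. Those runs use no floor, so this agreement is consistent with Theorem 1 but does not follow from it.

## 6 Conclusion

Above an explicit threshold, negative momentum can replace prediction in regret matching, and it gives last-iterate convergence on arbitrary game trees. Three points remain open. We have not shown that the floor can be removed from Theorem 1. We prove sharpness of the threshold only for simultaneous updates. We do not know whether the exponent $1/6$ is optimal.

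# Appendix: Theoretical Proofs

## A Estimates at One Decision Point

Fix a decision point with $n$ actions. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\beta,k,n$. We enlarge $\Lambda_0$ finitely many times.

Put $\tilde r_t=r_t+\nu_t\mathbf 1$, with $r_t=0$ and $\nu_t=0$ for $t<0$. We use only two properties of the run.

- **(H1)** For all $t$, $R_{t+1}=[qR_t+bR_{\alpha(t)}+\tilde r_t]^+$ and $\|\tilde r_t\|_\infty\le3$.
- **(H2)** For some $t_0\ge0$ and all $t\ge t_0-2k-4$, rule (2) holds, $\|R_t\|\ge\Lambda\ge\Lambda_0$, and $\nu_t>0$ only if $\|R_{t+1}\|=\Lambda$.

A run with a floor satisfies these with $t_0=0$; the bound $\nu_t\le1$ is checked in A.3. An unmodified run satisfies them if its norms are eventually at least $\Lambda_0$. Sections A.1 and A.2 use only (H1).

### A.1 The Linear Part

Let
$$d_t=R_{t+1}-R_t,\qquad e_t=R_t-R_{\alpha(t)},\qquad u_t=d_t+be_t.$$
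Then $u_t=\tilde r_t+\xi_t$, where the clipped amount satisfies $\xi_t\ge0$ and $\langle \xi_t,R_{t+1}\rangle=0$. Each coordinate of $u_t$ lies between $0$ and the corresponding coordinate of $\tilde r_t$.

The weights satisfy $w_{t-1}=qw_t+b\sum_{s:\alpha(s)=t}w_s$. For any sequence $f$, the combination
$$\bar f_t=w_{t-1}f_t+b\sum_{s\ge t,\ \alpha(s)<t}w_sf_{\alpha(s)}$$
therefore obeys
$$\bar f_{t+1}-\bar f_t=w_t\,(f_{t+1}-qf_t-bf_{\alpha(t)}). \tag{3}$$
Taking $f\equiv1$ shows that the total weight is constant. Rescale $w$ so that $\bar f_t$ is a convex combination of $f_{t-k-1},\dots,f_t$. Define
$$S_t=\bar R_t,\qquad \rho_t^2=\overline{\|R\|^2}_t .$$
Then $S_{t+1}-S_t=w_tu_t$ and $\|S_t\|\le\rho_t$.

Consider $R_{t+1}=qR_t+bR_{\alpha(t)}+u_t$ as a linear recursion with input $u$. With zero input, each of $R_t,\dots,R_{t+k+1}$ is a convex combination of $R_{t-k-1},\dots,R_t$, with weight at least $q^{k+1}$ on $R_t$. The oscillation over a window thus contracts geometrically. Hence $d_t=\sum_{i\ge0}h_{t,i}u_{t-i}$ with $|h_{t,i}|\lesssim\mu^i$ for some $\mu<1$.

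The number $\gamma=v_t+bm_t$ does not depend on $t$. So the response to a constant unit input is $d_t=v_t/\gamma$. By Cauchy–Schwarz,
$$d_t=\frac{v_t}{\gamma}u_t+O(\sqrt{E_t}),\qquad e_t=\frac{m_t}{\gamma}u_t+O(\sqrt{E_t}), \tag{4}$$
where
$$E_t=\sum_{i\ge0}\mu^i\|u_{t-i}-u_{t-i-1}\|^2+\langle\xi_t,R_t\rangle.$$

Fix $\lambda\in(\sqrt\mu,1)$ and put
$$\delta_t=\|\tilde r_t-\tilde r_{t-1}\|,\qquad B_t=\max_{i\ge0}\lambda^i(\|u_{t-i}\|+\delta_{t-i}).$$
Then $B_t\lesssim1$, $B_{t-1}\le B_t/\lambda$, $\|d_t\|\lesssim B_t$ and $\|e_t\|\lesssim B_{t-1}$. If $R_s(a)>0$, then $u_{s-1}(a)=\tilde r_{s-1}(a)$. Consequently,
$$R_s(a)>0\text{ for some }s\in[t-k-2,\,t+1]\quad\Longrightarrow\quad|\tilde r_t(a)|\lesssim B_t. \tag{5}$$
Since $\langle\xi_t,R_t\rangle=-\langle\xi_t,d_t\rangle$, this also gives $E_t\lesssim B_t^2$.

### A.2 The Effect of Clipping

Call a real sequence $X_t$ *negligible* if, for every $\varepsilon>0$, there are $C_\varepsilon$ and a sequence $0\le\Phi_t\le C_\varepsilon B_t^2$ such that
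$$X_t\le\varepsilon B_t^2+C_\varepsilon\delta_t^2+\Phi_{t-1}-\Phi_t .$$
Here $C_\varepsilon$ may depend only on $\varepsilon,\beta,k,n$. Nonnegative linear combinations of negligible sequences are negligible, and so is $B_t\delta_t$.

**Lemma 4.** *The following sequences are negligible:*

*(a) $B_t\sqrt{E_t}$;*

*(b) $\Psi_t-\Psi_{t-1}$, whenever $|\Psi_t|\lesssim B_t^2$;*

*(c) $B_t^2-C\|u_t\|^2$, for a suitable $C$.*

*Proof.* (a) Work in one coordinate, and write $r$ for $\tilde r$ and $r^-=\max(-r,0)$. For $K\ge1$ put
$$F(S,r)=r^-\min(S,Kr^-),\qquad Y_t=|u_t|\,r_t^-\,\mathbb 1[S_t\le Kr_t^-].$$
If $r_t<0$, then $S_{t+1}=S_t-w_t|u_t|$. So in all cases
$$w_tY_t\le F(S_t,r_t)-F(S_{t+1},r_t).$$
By (5),
$$F(S_t,r_t)-F(S_t,r_{t-1})\lesssim KB_t\delta_t,\qquad F(S_{t+1},r_t)\lesssim KB_t^2,\qquad Y_t\lesssim B_t^2 .$$
Thus $Y_t$ is negligible for each fixed $K$. So is $Y_{t-1}=Y_t+(Y_{t-1}-Y_t)$.

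Let $X_t=(u_t-u_{t-1})^2+\xi_tR_t$. If $\xi_t=\xi_{t-1}=0$, then $X_t\le\delta_t^2$.

Otherwise $R_t$ or $R_{t+1}$ vanishes, and $r_t$ or $r_{t-1}$ is negative. For $s\in\{t-1,t\}$ we then have $S_s\lesssim B_t$ and $r_s\le\delta_t$. Separating the cases $r_s\ge0$, $Kr_s^-\ge S_s$ and $Kr_s^-<S_s$ gives
$$u_sr_s\le Y_s+CB_t^2/K^2+\delta_t^2 .$$
We have $u_s^2\le u_sr_s$. When $\xi_t>0$, we also have $\xi_t\le|r_t|$ and $qR_t\le|u_t|$. Therefore
$$X_t\lesssim Y_t+Y_{t-1}+B_t^2/K^2+\delta_t^2,$$
with a constant independent of $K$. Since $K$ is arbitrary, $X_t$ is negligible.

Now sum $X_t$ over coordinates and set $E'_t=\sum_i\mu^iX_{t-i}$. Then $E_t\le E'_t\lesssim B_t^2$ and
$$(1-\mu)E'_t=X_t+\mu(E'_{t-1}-E'_t).$$
Hence $E_t$ is negligible. The bound $B_t\sqrt{E_t}\le\varepsilon B_t^2+E_t/\varepsilon$ finishes (a).

(b) We have $B_t\le B_{t-1}+\sqrt{E_t}+\delta_t$, so $B_t^2-B_{t-1}^2$ is negligible by (a). For large $C$, the sequence $\Phi_t=CB_t^2-\Psi_t$ is nonnegative, and
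$$\Psi_t-\Psi_{t-1}=\Phi_{t-1}-\Phi_t+C(B_t^2-B_{t-1}^2).$$

(c) Rearrange $B_t^2\le\lambda^2B_{t-1}^2+2\|u_t\|^2+2\delta_t^2$. ∎

### A.3 Norm Growth and Improvement

Since $\langle r_t,R_t\rangle=0$, expanding the squares gives
$$\|R_{t+1}\|^2-q\|R_t\|^2-b\|R_{\alpha(t)}\|^2=\|d_t\|^2-b\|e_t\|^2+2\langle\xi_t,R_t\rangle+2\nu_t\|R_t\|_1 . \tag{6}$$
If $\nu_t>0$, the left side is nonpositive. Hence $\nu_t\|R_t\|_1\le\|e_t\|^2$ at all times covered by (H2). Since $\|e_t\|\lesssim\max_{s<t}\|\tilde r_s\|$, induction gives $\nu_t\le1$ in a run with a large floor.

For $t\ge t_0$ we now have $\|R_t\|_1\asymp\rho_t\asymp\rho_{t+1}$, and
$$\nu_t\lesssim \frac{B_{t-1}^2}{\rho_t},\qquad |\rho_{t+1}-\rho_t|\lesssim \frac{B_t^2}{\rho_t},\qquad \|\pi_{t+1}-\pi_t\|\lesssim \frac{B_t}{\rho_t}.$$

Insert (4) into (6) and apply (3). The coefficient of $\|u_t\|^2$ is the periodic sequence $w_t(v_t^2-bm_t^2)/\gamma^2$. Write it as $\kappa+\zeta_t-\zeta_{t-1}$ with $\zeta$ periodic. Its mean $\kappa$ has the sign of $\sigma$. Moreover,
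$$(\zeta_t-\zeta_{t-1})\|u_t\|^2=\zeta_t\|u_t\|^2-\zeta_{t-1}\|u_{t-1}\|^2+O(B_t\sqrt{E_t}).$$
Lemma 4 therefore gives
$$\rho_{t+1}^2-\rho_t^2=\kappa\|u_t\|^2+2w_t\nu_t\|R_t\|_1+X_t,\qquad X_t\text{ and }-X_t\text{ negligible}. \tag{7}$$
For the unmodified algorithm, (6) and (7) hold at all times, without (H2).

Define the *improvement* $\iota_t=\langle\ell_t,\pi_t-\pi_{t+1}\rangle=\langle r_t,\pi_{t+1}\rangle$. Then
$$\|R_{t+1}\|_1\,\iota_t=\langle r_t,d_t\rangle=\langle u_t,d_t\rangle+\langle\xi_t,R_t\rangle-\nu_t\langle\mathbf 1,d_t\rangle . \tag{8}$$
By (4),
$$|\iota_t|\lesssim \frac{B_t^2}{\rho_t},\qquad \iota_t\ge\frac{c\|u_t\|^2-CB_t\sqrt{E_t}-CB_t^3/\rho_t}{\rho_t}. \tag{9}$$
Put $L_t=\|\ell_{t+1}-\ell_t\|$. Then
$$\langle\ell_{t+1},\pi_{t+1}\rangle-\langle\ell_t,\pi_t\rangle=-\iota_t+O(L_t),\qquad \delta_{t+1}\lesssim L_t+B_t^2/\rho_t . \tag{10}$$

From now on, sums run over a finite interval $t\in[T,T']$ with $T\ge t_0$. Set
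$$V=B_T^2+\sum L_t^2,\qquad D=\sum B_t^2/\rho_t,\qquad Q=\sum B_t^4/\rho_t^2 .$$
For negligible $X$ and weights $\omega_t\ge0$, summation by parts gives
$$\sum\omega_tX_t\le\varepsilon\sum\omega_tB_t^2+C_\varepsilon\Big(\omega_TB_T^2+\sum\omega_t\delta_t^2+\sum_{t<T'}|\omega_{t+1}-\omega_t|B_t^2\Big). \tag{11}$$
The weights $1/\rho_t$ and $1/(\rho_t+\rho_{t+1})$ change by a factor $1+O(\Lambda^{-2})$ per step. For either choice, and for $\Lambda$ large in terms of $\varepsilon$, (10) and (11) yield
$$\sum\omega_tX_t\le\varepsilon D+C_\varepsilon V/\Lambda. \tag{12}$$

### A.4 A Fourth-Power Estimate

The next lemma is modeled on the classical inequality $\int|f'|^4\le9\|f\|_\infty^2\int|f''|^2$. It holds for either sign of $\sigma$.

**Lemma 5.** *We have $Q\lesssim V$. In particular, $\sum\iota_t^2\lesssim V$.*

*Proof.* Fix a small $\varepsilon>0$ and take $\Lambda$ large in terms of $\varepsilon$. We repeatedly use $B_t^2L_t/\rho_t\le\varepsilon B_t^4/\rho_t^2+L_t^2/\varepsilon$.

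*Positive regrets.* Let $s_t=\max_ar_t(a)$. Then $0\le s_t\le\|u_t\|$ and $s_{t+1}-s_t=-\iota_t+O(L_t)$. Since $s_t$ is bounded,
$$s_t^2\iota_t\le\tfrac13(s_t^3-s_{t+1}^3)+C\big(B_t^2L_t+L_t^2+B_t^4/\rho_t^2\big).$$
Divide by $\rho_t$ and sum by parts, using $|\rho_{t+1}^{-1}-\rho_t^{-1}|\lesssim B_t^2/\rho_t^3$. This gives
$$\sum s_t^2\iota_t/\rho_t\le\varepsilon Q+C_\varepsilon V.$$
On the other hand, (9) gives
$$s_t^2\iota_t/\rho_t\ge c\,s_t^4/\rho_t^2-C\omega_tB_t\sqrt{E_t}-CB_t^5/\rho_t^3,\qquad \omega_t=s_t^2/\rho_t^2 .$$
These weights satisfy
$$\omega_t\le B_t^2/\rho_t^2,\qquad |\omega_{t+1}-\omega_t|\lesssim(L_t+B_t^2/\rho_t)/\rho_t^2.$$
By (10) and (11), $\sum\omega_tB_t\sqrt{E_t}\le\varepsilon Q+C_\varepsilon(V+Q/\Lambda)$. Therefore
$$\sum s_t^4/\rho_t^2\le C\varepsilon Q+C_\varepsilon V. \tag{13}$$

*Negative regrets.* Let
$$g_t=\ell_t-(\min_a\ell_t(a))\mathbf 1=(s_t+\nu_t)\mathbf 1-\tilde r_t\ge0,\qquad \Psi_t=\langle S_t,g_t^3\rangle,$$
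with the cube taken coordinatewise. By (5), $g_t(a)\lesssim B_t$ whenever $S_t(a)$ or $S_{t+1}(a)$ is positive. Also $\|g_{t+1}-g_t\|\lesssim L_t$. Hence $0\le\Psi_t\lesssim\rho_tB_t^3$ and
$$\Psi_{t+1}-\Psi_t\le w_t\langle u_t,g_t^3\rangle+C\rho_t(B_t^2L_t+L_t^2).$$
In a coordinate with $\tilde r_t\le0$, we have $u_t\le0$ and $g_t\ge|u_t|$. In every other coordinate, $u_t$ and $g_t$ lie in $[0,s_t+\nu_t]$. Thus
$$\langle u_t,g_t^3\rangle\le-\|u_t\|_4^4+2n(s_t+\nu_t)^4 .$$
Divide by $\rho_t^2$ and sum by parts. The variation of the weights costs $O(Q/\Lambda)$, and so does the term containing $\nu_t^4$. With (13), we obtain
$$\sum\|u_t\|^4/\rho_t^2\le C\varepsilon Q+C_\varepsilon V .$$

Finally, $B_t^4\le\lambda^4B_{t-1}^4+8\|u_t\|^4+C\delta_t^2$. Together with (10), this gives $Q\le C\varepsilon Q+C_\varepsilon V$. Choose $\varepsilon$ with $C\varepsilon\le1/2$. ∎

### A.5 Regret and Improvement Bounds

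For a local strategy $\pi^*$, put $H_t(\pi^*)=\|\pi^*\|\rho_t-\langle S_t,\pi^*\rangle$. Then
$$\rho_t\|\pi_t-\pi^*\|^2\lesssim H_t(\pi^*)\lesssim\rho_t\|\pi_t-\pi^*\|^2+B_t^2/\rho_t . \tag{14}$$
Indeed, $\|\pi^*\|\|R_s\|-\langle R_s,\pi^*\rangle\asymp\|R_s\|\,\|\pi_s-\pi^*\|^2$. The quantity $H_t$ is the window average of the left side, plus $\|\pi^*\|(\rho_t-\overline{\|R\|}_t)$. The last term lies between $0$ and $CB_t^2/\rho_t$.

**Lemma 6.** *If $\sigma<0$, then $\rho_{T'+1}\le\rho_T+C(1+V)/\Lambda$, and*
$$\sum w_t\langle r_t,\pi^*\rangle+cD\le H_T(\pi^*)-H_{T'+1}(\pi^*)+CV/\Lambda .$$
*If $\sigma=0$ and $\nu\equiv0$, the displayed bound holds with $-\varepsilon D$ in place of $cD$ and $C_\varepsilon$ in place of $C$, for $\Lambda$ large in terms of $\varepsilon$.*

*Proof.* Let $N=\sum w_t\nu_t$ and $\Delta=\rho_{T'+1}-\rho_T$. Since $S_{t+1}-S_t\ge w_t(r_t+\nu_t\mathbf 1)$,
$$\sum w_t\langle r_t,\pi^*\rangle\le H_T(\pi^*)-H_{T'+1}(\pi^*)+\|\pi^*\|\Delta-N. \tag{15}$$
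Divide (7) by $\rho_t+\rho_{t+1}$ and apply (12). When $\sigma=0$ and $\nu\equiv0$, this proves the claim. When $\sigma<0$, it gives, with Lemma 4(c),
$$\Delta\le-c_1D+C_1N+CV/\Lambda. \tag{16}$$

We need a second bound that does not involve $N$. Suppose $N>0$, and let $\tau$ be the last time in the interval with $\nu_\tau>0$. Then $\|R_{\tau+1}\|=\Lambda$. By (6),
$$q(\|R_s\|^2-\Lambda^2)\le\|R_{s+1}\|^2-\Lambda^2+CB_s^2 .$$
Iterating backward over one window gives $\rho_{\tau+1}^2\le\Lambda^2+CB_\tau^2$. In particular, $\rho_\tau\asymp\rho_{\tau+1}\asymp\Lambda$.

Now apply (16) to $[\tau+1,T']$, on which $\nu=0$. Since $\rho_T\ge\Lambda$,
$$\Delta\le C\max_{T\le t\le T'}B_t^2/\rho_t+CV/\Lambda .$$
If $N=0$, this follows directly from (16). It proves the first assertion of the lemma.

By Lemma 4(b), $B_t^2-B_{t-1}^2$ is negligible. Sum it with weights $1/\rho_t$ from $T$ to the maximizing time and use (12). This bounds the maximum by $\varepsilon D+C_\varepsilon V/\Lambda$. After renaming $\varepsilon$,
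$$\Delta\le\varepsilon D+C_\varepsilon V/\Lambda. \tag{17}$$

Take $\theta=\min(1/C_1,n^{-1/2})\le\|\pi^*\|$. Add $\theta$ times (16) to $\|\pi^*\|-\theta$ times (17), with $\varepsilon=\theta c_1/2$. The result is $\|\pi^*\|\Delta-N\le-cD+CV/\Lambda$. Substitute this into (15). ∎

**Lemma 7.** *For any weights $\omega_t\in[0,1]$, both $\sum\omega_t\iota_t$ and $\sum\omega_tw_t\iota_t$ are at least*
$$c\sum\omega_tB_t^2/\rho_t-CV-C\sum_{t<T'}(\omega_{t+1}-\omega_t)^2 .$$

*Proof.* By (9) and Lemma 4, for large $\Lambda$, both $\iota_t$ and $w_t\iota_t$ are at least $(cB_t^2-X_t)/\rho_t$ with $X$ negligible. Apply (11) with weights $\omega_t/\rho_t$. Use (10) and
$$|\omega_{t+1}-\omega_t|B_t^2/\rho_t\le(\omega_{t+1}-\omega_t)^2+B_t^4/\rho_t^2.$$
The errors are $O\big(V+Q+\sum(\omega_{t+1}-\omega_t)^2\big)$, and Lemma 5 bounds $Q$. ∎

## B Proof of Theorem 1

We restore the index $j$ and write $B_t=\max_jB_{j,t}$. Until Step 3, constants depend only on $\beta$, $k$ and the tree, unless marked with $G$.

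The identity $z[j]-z'[j]=z'[p_j](\pi_j-\pi'_j)+(z[p_j]-z'[p_j])\pi_j$ implies
$$\|z-z'\|\asymp\sum_jz'[p_j]\,\|\pi_j-\pi'_j\|. \tag{18}$$

**Step 1: the global inequality.** For an interval $[T,T']$, define
$$W=\sum_{t=T}^{T'+1}\|z_{t+1}-z_t\|^2,\qquad U=B_T^2+W,$$
and
$$\mathcal D_x=\sum_{t=T}^{T'}\sum_{j\in J_x}z_{t+1}[p_j]\frac{B_{j,t}^2}{\rho_{j,t}}.$$
Define $\mathcal D_y$ in the same way and put $\mathcal D=\mathcal D_x+\mathcal D_y$. By (18),
$$W\lesssim\mathcal D/\Lambda+B_{T'+1}^2. \tag{19}$$

By (10) and the recursion for counterfactual losses,
$$L_{j,t}\lesssim\|z_{t+1}-z_t\|+\|z_{t+2}-z_{t+1}\|+\sum_{i\text{ child of }j}(|\iota_{i,t}|+L_{i,t}).$$
Induction from the leaves, using Lemma 5, gives
$$V_j+Q_j\lesssim U\qquad\text{for every }j. \tag{20}$$

By (1), the players' total improvements are
$$I^x_t=(x_t-x_{t+1})^\top Gy_t=\sum_{j\in J_x}z_{t+1}[p_j]\,\iota_{j,t}$$
and, under alternation,
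$$I^y_t=x_{t+1}^\top G(y_{t+1}-y_t)=\sum_{j\in J_y}z_{t+1}[p_j]\,\iota_{j,t}.$$
Lemma 7, (9) and (20) give
$$\sum w_tI^x_t\ge c\mathcal D_x-CU,\qquad \sum I^x_t\le C\mathcal D_x,\qquad \sum I^y_t\ge c\mathcal D_y-CU. \tag{21}$$

For $z^*\in\mathcal Z^*$, put
$$H_t(z^*)=\sum_jz^*[p_j]H_{j,t}(\pi_j^*),\qquad \Gamma_t=x_{t+\chi}^\top Gy^*-x^{*\top}Gy_t\ge0 .$$
By (1), $\sum_jz^*[p_j]\langle r_{j,t},\pi_j^*\rangle=\chi I_t^x+\Gamma_t$. Summing Lemma 6 with weights $z^*[p_j]$ yields
$$c\chi\mathcal D_x+\sum w_t\Gamma_t+c\sum_jz^*[p_j]D_j+H_{T'+1}(z^*)\le H_T(z^*)+CU. \tag{22}$$

**Step 2: finite dissipation and part (a).** First consider alternation. With $\varphi_t=x_t^\top Gy_t$, we have $I_t^y-I_t^x=\varphi_{t+1}-\varphi_t$. So (21) gives
$$c\mathcal D_y\le C\mathcal D_x+\varphi_{T'+1}-\varphi_T+CU. \tag{23}$$
Combine this with (22), and absorb $W$ by (19) for large $\Lambda$:
$$\mathcal D\lesssim H_T(z^*)+B_T^2+B_{T'+1}^2+|\varphi_{T'+1}-\varphi_T|. \tag{24}$$

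For simultaneous updates, take $z^*=z^\circ$ strictly complementary. Let $\operatorname{off}(z)$ be the total weight of $z$ on sequences unused by $z^\circ$. Checking the vertices of the treeplexes gives $\Gamma_t\ge c_G\operatorname{off}(z_t)$.

The term $\sum_jz^\circ[p_j]D_j$ in (22) controls the part of $\mathcal D$ with $z^\circ[p_j]>0$. For the other decision points, $z_{t+1}[p_j]\le\operatorname{off}(z_{t+1})$. Hence $\mathcal D\le C_G(H_T(z^\circ)+U+1)$. We absorb $W$ by taking $\Lambda_0$ large in terms of $C_G$.

Under either schedule, $\mathcal D$ and $W$ are thus finite on $[t_0,\infty)$. By Lemma 6 and (20), all $\rho_{j,t}$ are bounded. By (20) again, $\sum_tB_t^4<\infty$.

For a run with a floor, $H_0\lesssim\Lambda$. So $W$ is bounded independently of $\Lambda$, and $\rho_{j,t}\le2\Lambda$ when $\Lambda_0$ is large. Each local weighted regret up to time $T$ is at most $\langle S_{j,T+1},\pi^*\rangle\le2\Lambda$. By (1), each player's weighted regret is at most $C\Lambda$.

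The gap of the weighted average, multiplied by $\sum w_t$, equals the sum of the two regrets minus $\chi\sum w_tI_t^x$. By (21), this is at most $C\Lambda$. This proves (a).

**Step 3: convergence.** Constants may now depend on the game and the run. By (1),
$$\operatorname{gap}(z_t)\lesssim\sum_js_{j,t}+\|x_{t+1}-x_t\|\lesssim B_t.$$
Let $z_T^*$ be the equilibrium nearest to $z_T$. Hoffman's bound gives $\|z_T-z_T^*\|\lesssim B_T$. Then (14) and (18) give $H_T(z_T^*)\lesssim B_T$.

Write $W_T=\sum_{t\ge T}\|z_{t+1}-z_t\|^2$. By (14), (18) and (22),
$$\sup_{t>T}\|z_t-z_T^*\|^2\lesssim B_T+W_T. \tag{25}$$
The right side tends to zero. So $z_t$ is Cauchy, and its limit $z_\infty$ is an equilibrium.

**Step 4: the rate under alternation.** Let $T'\to\infty$ in (24), with $z^*=z_T^*$. Since $|\varphi_\infty-\varphi_T|\le\operatorname{gap}(z_T)$, we obtain $W_T\lesssim B_T$. By (20),
$$\tau_T:=\sum_{t\ge T}B_t^4\lesssim B_T .$$
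Thus $\tau_T-\tau_{T+1}\ge c\tau_T^4$, which implies $\tau_T=O(T^{-1/3})$.

Some $t\in[T,2T]$ therefore has $B_t^4\le\tau_T/T=O(T^{-4/3})$. Applying (25) from that time gives $\|z_s-z_\infty\|=O(T^{-1/6})$ for all $s>2T$. This proves (b).

**Step 5: linear convergence.** Suppose $z_\infty[p_j]>0$ for all $j$. For large $T$, (14) and (18) improve to $H_T(z_T^*)\lesssim B_T^2$. Also $z_T^*[p_j]\ge z_{t+1}[p_j]/2$ for all $t\ge T$.

Let $\mathcal D_T$ denote $\mathcal D$ on $[T,\infty)$. Then (22) gives
$$c\mathcal D_T\le H_T(z_T^*)+C(B_T^2+W_T),$$
where $c$ and $C$ depend only on $\beta$, $k$ and the tree. Absorbing $W_T$ by (19), we get
$$\mathcal D_T\lesssim B_T^2\lesssim\mathcal D_T-\mathcal D_{T+1}.$$
Hence $\mathcal D_T$, $B_T$ and $\|z_T-z_\infty\|$ decay geometrically.

Now suppose $z_\infty$ is strictly complementary. Let $z_\infty[p_j]>0$ and $z_\infty[j,a]=0$. Against $z_\infty$, the best continuation after $(j,a)$ is strictly worse than the equilibrium continuation at $j$. Otherwise, switching to it would give a best response that uses $(j,a)$.

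The value $\langle\ell_{j,t},\pi_{j,t}\rangle$ converges to the equilibrium continuation loss. The loss $\ell_{j,t}(a)$ is at least the best continuation loss after $(j,a)$ against the current opponent. Thus $\limsup_t\tilde r_{j,t}(a)<0$. But $u_{j,t}\to0$, and $u_{j,t}(a)=\tilde r_{j,t}(a)$ whenever $R_{j,t+1}(a)>0$. So $R_{j,t}(a)=0$ for all large $t$.

The remaining coordinates therefore satisfy (H1) and (H2) for the game restricted to the support of $z_\infty$. In that game the limit reaches every decision point, and the previous case applies. We take $\Lambda_0$ large enough for all of the finitely many restricted trees. A unique equilibrium is strictly complementary, so (c) follows. ∎

## C Proof of Theorem 2

Let $z^*$ be the uniform equilibrium and $h_t=\|z_t-z^*\|$. In this game $\|r_{j,t}\|\lesssim h_t$. Hence $B_0\lesssim h_0$ and, for $t\ge1$,
$$B_t\le\max\{\lambda B_{t-1},\,C(h_t+h_{t-1}+B_{t-1}/\Lambda)\},\qquad h_t\ge h_{t-1}-CB_{t-1}/\Lambda.$$
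Choose a constant $K$ large, and then $\Lambda$ large. Induction gives $B_t\le Kh_t$ and $h_t\ge\lambda h_{t-1}>0$ for all $t$.

Suppose $h_t\to0$, and take $T$ large. There is no clipping after time $T$, so (15) is an equality. The two players' regrets against $z^*$ sum to zero. Therefore
$$H_{T'+1}(z^*)-H_T(z^*)=\sum_j(\|\pi_j^*\|\Delta_j-N_j).$$
Since $\kappa>0$, (7), (12) and Lemma 4(c) give
$$\Delta_j\ge cD_j-CV_j/\Lambda+\sum_t\frac{2w_t\nu_{j,t}\|R_{j,t}\|_1}{\rho_{j,t}+\rho_{j,t+1}} .$$
We have
$$\frac{2\|\pi_j^*\|\|R_{j,t}\|_1}{\rho_{j,t}+\rho_{j,t+1}}\to1,\qquad N_j\lesssim D_j,\qquad V_j\lesssim B_T^2+\frac{D_x+D_y}{\Lambda}.$$
Also $H_T(z^*)\gtrsim\Lambda h_T^2\gtrsim\Lambda B_T^2$. For large $\Lambda$ and $T$, these estimates imply
$$H_{T'+1}(z^*)\ge\tfrac12H_T(z^*)+c(D_x+D_y).$$

Since $H_T(z^*)>0$ and $\rho_{j,T'+1}\le\rho_{j,T}+CD_j$, the ratio $H_t(z^*)/\max_j\rho_{j,t}$ stays bounded away from zero. By (14), it is $O(h_t^2)$. This is a contradiction. ∎

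## D Proof of Theorem 3

Here $w_t=2/3$, $\nu_t=0$ and $\kappa=0$. Constants may depend on the run until Step 4.

**Step 1: a monotone quantity.** For each player, put
$$M_t=\tfrac32\rho_t^2-\|d_{t-1}\|^2-\tfrac12\|d_{t-2}\|^2 .$$
Since $e_t=d_{t-1}+d_{t-2}$, (3) and (6) give
$$M_{t+1}-M_t=\tfrac14\|d_{t-1}-d_{t-2}\|^2+2\langle\xi_t,R_t\rangle\ge0,\qquad M_0=\tfrac32\|R_0\|^2. \tag{26}$$

If a player's regret vector is always zero, that player's strategy is constant and $d_t$, $\iota_t$ and $H_t$ all vanish. We omit that player from sums involving $1/\rho_t$.

Otherwise $M_t$ is eventually positive. From $\langle R_{t+1},R_t\rangle\ge q\|R_t\|^2$ we get $\|R_{t+1}\|\ge q\|R_t\|$. Since $d_t$ is bounded, for all large $t$,
$$\|R_t\|_1\asymp\rho_t\asymp\rho_{t+1}\asymp\sqrt{M_t}\ge c.$$
The finitely many earlier terms contribute $O(1)$ below.

**Step 2: bounded norms.** We have
$$u_t=\tfrac32d_t-\tfrac12(d_t-d_{t-1})-\tfrac14(d_{t-1}-d_{t-2}).$$
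By (26), $\langle u_t,d_t\rangle\ge\|d_t\|^2-C(M_{t+2}-M_t)$. So (8) gives
$$\iota_t\ge c\|d_t\|^2/\rho_t-C(\sqrt{M_{t+2}}-\sqrt{M_t}). \tag{27}$$

Let $P=1+\sqrt{M_{x,T}}+\sqrt{M_{y,T}}$, and let sums run up to time $T$. Against any equilibrium, the two instantaneous regrets sum to $I_t^x+\Gamma_t\ge I_t^x$. Each cumulative regret is at most $\frac32\rho_{T+1}$, so $\sum I_t^x\lesssim P$. Also $\sum I_t^y\le\sum I_t^x+2$.

By (27), $\sum\|d_t\|^2/\rho_t\lesssim P$ for both players. Consequently,
$$\sum\|d_t\|^2\lesssim P^2,\qquad \sum\|z_{t+1}-z_t\|^2\lesssim P,\qquad \sum\delta_t^2\lesssim P,\qquad \sum B_t^2\lesssim P^2 .$$
By (7), $\rho_{t+1}^2-\rho_t^2$ is negligible. Summing it for both players gives
$$P^2\le C\varepsilon P^2+C_\varepsilon P,$$
where $C$ does not depend on $\varepsilon$. Hence $P$ is bounded uniformly in $T$. The regrets are therefore bounded, and
$$\sum_t\operatorname{gap}(z_t)^2\lesssim\sum_tB_t^2<\infty.$$

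**Step 3: convergence.** Let $z^*$ be a limit point of $z_t$. It is an equilibrium. Both $|\rho_{t+1}-\rho_t|$ and $|I_t^x|$ are $O(B_t^2)$, so (15) gives
$$H_{t+1}(z^*)\le H_t(z^*)+CB_t^2.$$
Thus $H_t(z^*)$ converges. By (14), its limit is zero and $z_t\to z^*$.

**Step 4: large initial regrets.** By (26), $\|R_t\|\ge\rho_t-C\ge\|R_0\|-C$, with $C$ depending only on the dimension. So (H2) holds when both initial norms are large.

Use the case $\sigma=0$ of Lemma 6 on $[T,\infty)$, with $z^*=z_T^*$. Together with (21), it gives
$$c\mathcal D_x+\tfrac23\Gamma_T\le H_T(z_T^*)+\varepsilon\mathcal D+C_\varepsilon U .$$
Expanding $x_T^\top Gy_T$ around $z_T^*$ gives
$$\varphi_\infty-\varphi_T\le\Gamma_T+C\|z_T-z_T^*\|^2.$$
Insert both bounds into (23). Choose $\varepsilon$ small, and then absorb $W$ by (19). These two choices depend only on the dimensions. We obtain
$$\mathcal D_T\lesssim H_T(z_T^*)+B_T^2+\|z_T-z_T^*\|^2\lesssim B_T^2\lesssim\mathcal D_T-\mathcal D_{T+1},$$
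where the last two constants may depend on the run. Convergence is therefore linear. ∎
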